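# Exact instance-wise comparisons of step-size schedules in continuous-time convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step-size schedules for stochastic gradient descent are usually ranked by worst-case guarantees, which do not tell which of two schedules does better on a given problem. We solve this comparison problem for the continuous-time model of the method on convex functions. The expected loss curves that several schedules with distinct initial step sizes produce on a common problem are characterized, up to uniform approximation, by one small linear matrix inequality. Tightness comes from a construction in which isotropic noise makes a fixed convex function act as an arbitrary time-varying one. We also compute the largest possible ratio between the time-averaged losses of any two schedules. Halving a constant step size costs at most a factor 4, increasing it can cost any factor, and $c/\sqrt T$ is the only tuning of a constant step size under which more data never hurts. No comparison of this kind holds for the last iterate or for averaged iterates.

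## 1. Introduction

Stochastic gradient descent (SGD) minimizes a convex function $f:\mathbf R^d\to\mathbf R$ by moving along unbiased estimates of $-\nabla f$. A standard continuous-time model of it [12, 17] is the stochastic differential equation (SDE)
$$
dX_t=-h_t\nabla f(X_t)\,dt+h_t\,\sigma(X_t)\,dB_t,\qquad X_0=x_0,\qquad t\in[0,T], \tag{1.1}
$$
where $h_t$ is the step size and $\sigma\sigma^\top$ is the covariance of the gradient estimates. Time counts iterations, so that $T$ is the number of samples used.

Moucer, Taylor and Bach [15] search for Lyapunov functions of such models through small linear matrix inequalities (LMIs). For (1.1), each Lyapunov function gives an upper bound made of a bias term and a variance term, and step sizes and averaging rules are ranked by these bounds. The variance term is left outside the LMI. The resulting conditions are sufficient but, in contrast with the deterministic case, not necessary.

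A smaller upper bound need not mean a smaller loss. This leads to the following question. *When is one schedule at least as good as another on every convex problem, and otherwise, by what factor can it be worse?* We show that the question has an exact answer. After a suitable time dilation, the variance terms of two runs cancel, and the LMI that remains is both necessary and sufficient.

### 1.1. Instance-wise comparisons

A *schedule* is a continuous function $h:[0,T]\to(0,\infty)$. A *scheme* is a schedule together with a continuous weight $u:[0,T]\to(0,\infty)$ of integral one. With $f_\star=\min f$, its *risk* is
$$
\mathcal R=\int_0^T u_t\,\big(\mathbf E f(X_t)-f_\star\big)\,dt .
$$
This is the expected loss of an iterate drawn at random with density $u$. Given two schemes, let $K_\star$ be the smallest constant such that $\mathcal R_1\le K_\star\mathcal R_2$ on every problem, with $K_\star=\infty$ if there is none. For constant step sizes and uniform weights, we will find
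$$
K_\star=\begin{cases}\dfrac{h_2^2T_2}{h_1^2T_1}&\text{if } h_1\le h_2\text{ and }h_1^2T_1\le h_2^2T_2,\\[2mm] \infty&\text{otherwise.}\end{cases} \tag{1.2}
$$

### 1.2. Prior works

Performance estimation was introduced by Drori and Teboulle [7] and made exact by the interpolation results of Taylor, Hendrickx and Glineur [19]. Worst-case bounds for (1.1) can be found in [14, 15, 17], and exact ones for discrete-time SGD were recently obtained in [6, 9]. Attia and Koren [3] quantify how worst-case bounds deteriorate when the step size is mistuned. All these results evaluate each method on its own worst instance.

Instance-wise comparisons of risks have been developed for least squares, where spectral formulas are available. Ali, Kolter and Tibshirani [1] bound the risk of the gradient flow by 1.69 times that of ridge regression. Zou et al. [22] and Wu et al. [21] compare SGD, gradient descent and ridge regression up to constant or logarithmic factors.

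Viering, Mey and Loog [20] asked which learners have a risk that decreases with the sample size on every problem. Empirical risk minimization can fail this test [13]. Positive results are known for purpose-built learners [5] and for maximum likelihood in several parametric models [18]. We are not aware of an earlier exact comparison, or of a characterization of monotone tunings, for (1.1) on general convex functions.

Two of our ingredients have precedents. Adding the variational inequalities of two trajectories is classical for gradient flows [2], and Kuwada [11] couples diffusions run at different speeds to compare heat flows at different times. Section 2.1 is a computation of this type. Auxiliary coordinates that select the active piece of a convex function appear in lower bounds for subgradient methods [4, 10]. We need such coordinates to behave identically under all schedules, which we obtain by letting the noise drive them.

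### 1.3. Contributions and organization

Section 2 characterizes the loss curves of $m$ schedules by an LMI of size $m$. The main step is a simulation theorem, which turns time-varying convex objectives into fixed ones.

Section 3 computes $K_\star$ for any two schemes. We deduce which tunings make the risk decrease with $T$, and show that one run cannot efficiently replace a grid search over step sizes.

Section 4 proves that last iterates and averaged iterates admit no nontrivial comparison. It also shows that the analogue of the monotone tuning fails for the stochastic accelerated gradient flow.

### 1.4. Assumptions

A *problem* is a triplet $(f,\sigma,x_0)$, in any dimension. The function $f$ is convex, attains its minimum, and has a Lipschitz gradient whose constant plays no role. Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The problem is *admissible* for the schedules under consideration if
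$$
\|\sigma(x)-\sigma(y)\|_F^2\le 2\ell\,D_f(x,y)\quad\text{for all }x,y, \tag{1.3}
$$
for some $\ell\ge0$ such that $\ell h_t\le2$ along all of them. Then (1.1) has a unique strong solution, with moments of all orders. The constant $K_\star$ refers to admissible problems.

Additive noise with any covariance satisfies (1.3) with $\ell=0$. If $f=\frac1n\sum_kf_k$ with each $f_k$ convex and $L$-smooth, the covariance of SGD is realized by the matrix $\sigma$ with columns $(\nabla f_k-\nabla f)/\sqrt n$, as in [8]. In that case (1.3) holds with $\ell=L$, because $\|\nabla f_k(x)-\nabla f_k(y)\|^2\le2LD_{f_k}(x,y)$.

A problem is *isotropic* if $f$ is $C^\infty$ and $\sigma$ is a constant positive multiple of the identity. All our lower bounds use isotropic problems. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

## 2. An exact LMI for loss curves

### 2.1. A time dilation cancels the variance term

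Rescaling time by $\int h$, as in [15, 17], normalizes the drift of (1.1). We normalize the noise instead. Define
$$
\tau(t)=\int_0^th_s^2\,ds,\qquad S=\tau(T),\qquad a(\tau(t))=\frac1{h_t},\qquad \nu(\tau(t))=\frac{u_t}{h_t^2}.
$$
The process $W_{\tau(t)}=\int_0^th_s\,dB_s$ is a Brownian motion, and $Y_{\tau(t)}=X_t$ solves
$$
dY_\tau=-a(\tau)\nabla f(Y_\tau)\,d\tau+\sigma(Y_\tau)\,dW_\tau. \tag{2.1}
$$
A smaller step size now means a stronger drift. We call $p(\tau)=\mathbf Ef(Y_\tau)-f_\star$ the *loss curve*. It is continuous, and
$$
\mathcal R=\int_0^S\nu p\,d\tau,\qquad T=\int_0^Sa^2\,d\tau .
$$

Consider $m$ schedules. We extend each $a_i$ by its last value to $[0,S]$, where now $S=\max_iS_i$. Let $\underline a>0$ and $\bar a$ be the smallest and largest values taken by these functions.

Run the $m$ equations (2.1) on the same admissible problem, with the same Brownian motion. By Itô's formula,
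$$
\begin{aligned}
\frac12\frac{d}{d\tau}\mathbf E\|Y^i-Y^j\|^2={}&(a_i-a_j)(p_j-p_i)\\
&-\mathbf E\Big[a_iD_f(Y^j,Y^i)+a_jD_f(Y^i,Y^j)-\tfrac12\|\sigma(Y^i)-\sigma(Y^j)\|_F^2\Big].
\end{aligned}
$$
Since $a_i+a_j\ge\ell$, the bracket is nonnegative: apply (1.3) with the smaller of the two divergences.

For a symmetric matrix $G$, let $\Delta_{ij}(G)=\frac12(G_{ii}+G_{jj})-G_{ij}$. We call a tuple $(p_1,\dots,p_m)$ of continuous functions *feasible* if they are nonnegative, they agree at $0$, and some continuously differentiable $m\times m$ matrix function $G$ satisfies
$$
G(0)=0,\qquad G\succcurlyeq0,\qquad \Delta_{ij}(\dot G)\le(a_i-a_j)(p_j-p_i)\quad\text{for all }i,j. \tag{2.2}
$$
We call the tuple *attainable* if it is a uniform limit on $[0,S]$ of tuples of loss curves of isotropic problems.

**Theorem 2.1.** *The loss curves of any admissible problem are feasible. Conversely, if the initial step sizes are pairwise distinct, every feasible tuple is attainable. In that case, for any continuous functional $\mathcal J$ on $C([0,S])^m$, the following assertions are equivalent:*

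- *$\mathcal J(p_1,\dots,p_m)\le0$ for the loss curves of every admissible problem.*
- *$\mathcal J(p_1,\dots,p_m)\le0$ for every feasible tuple.*

*Proof.* The computation above shows that $G_{ij}=\mathbf E\langle Y^i-x_0,Y^j-x_0\rangle$ satisfies (2.2). The converse relies on Section 2.2 and is proved in Appendix A.4. The equivalence follows from these two facts. ∎

Some separation of the schedules is needed in the converse, as identical schedules have identical curves.

For $m=1$, the theorem says that every nonnegative continuous function is attainable. In contrast, the loss curve of a deterministic gradient flow is nonincreasing and convex. For $m=2$, the LMI reduces to
$$
\int_0^\tau(a_1-a_2)(p_2-p_1)\,ds\ge0\qquad\text{for all }\tau\in[0,S]. \tag{2.3}
$$

**Remark 2.2.** For $m\ge3$, the LMI says more than its pairwise consequences. Take constants $a_1>a_2>a_3$, and set $\alpha=a_1-a_2$, $\beta=a_2-a_3$, $P(\tau)=\int_0^\tau(p_2-p_1)$ and $Q(\tau)=\int_0^\tau(p_3-p_2)$. The pairwise conditions only give $P,Q\ge0$. By the triangle inequality, $\Delta_{13}(G)\le(\sqrt{\alpha P}+\sqrt{\beta Q})^2$. Since $(\alpha+\beta)(P+Q)-\Delta_{13}(G)$ is nondecreasing, we get
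$$
(\alpha+\beta)(P+Q)(\tau)\ge\big(\sqrt{\beta P(s)}-\sqrt{\alpha Q(s)}\big)^2\qquad\text{for }s\le\tau .
$$

### 2.2. Noise can move a fixed objective

Consider a coordinate that feels no force except from a stiff wall at the origin. Under (2.1) it is nearly a reflected Brownian motion *whatever the function $a$*, because a multiple of a wall is the same wall. The average of many such coordinates is therefore close to a deterministic function of $\tau$ shared by all schedules. Affine combinations of these averages approximate any continuous path, and can be fed into a convex function without harming convexity.

We say that $\Psi:\mathbf R^q\times\mathbf R^r\to\mathbf R$ is *regular* if it is convex and $C^\infty$, has bounded gradient and Hessian, and has minimum value $0$.

**Theorem 2.3.** *Let $\Psi$ be regular, let $\theta:[0,S]\to\mathbf R^r$ be continuous, and let*
$$
\dot x_i=-a_i\nabla_x\Psi(x_i,\theta),\qquad x_i(0)=0,\qquad i=1,\dots,m.
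$$
*For every $\varepsilon>0$, there is an isotropic problem with $f_\star=0$ such that, for all $i$ and all probability measures $\nu$ on $[0,S]$,*
$$
\Big|\,\mathbf Ef\Big(\int Y^i\,d\nu\Big)-\Psi\Big(\int x_i\,d\nu,\int\theta\,d\nu\Big)\Big|\le\varepsilon .
$$

*Proof.* See Appendix A.2. ∎

A *moving objective* is a continuous map $(\tau,x)\mapsto\Phi_\tau(x)\ge0$ that is convex and uniformly Lipschitz in $x$. No convexity in $\tau$ is required.

**Corollary 2.4.** *Let $\Phi$ be a moving objective. Let $x_1,\dots,x_m$ be continuously differentiable paths with $x_i(0)=0$ and $\dot x_i\in-a_i\,\partial\Phi_\tau(x_i)$. Then the tuple $p_i(\tau)=\Phi_\tau(x_i(\tau))$ is attainable.*

*Proof.* See Appendix A.3. ∎

Neither statement requires distinct initial step sizes.

## 3. Comparing two schedules

### 3.1. The exact ratio of risks

The natural Lyapunov function for a comparison is $\frac12w(\tau)\|Y^1_\tau-Y^2_\tau\|^2$, with $w\ge0$ nonincreasing. It involves neither the minimizer nor the Hessian of $f$. With $\delta=a_1-a_2$, it certifies $\int w\delta\,p_1\le\int w\delta\,p_2$. Optimizing over $w$ turns out to give the best possible constant.

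**Theorem 3.1.** *Consider two schemes and $K\in(0,\infty)$. The following assertions are equivalent:*

1. *$\mathcal R_1\le K\mathcal R_2$ for every admissible problem.*
2. *$\mathcal R_1\le K\mathcal R_2$ for every isotropic problem.*
3. *$S_1\le S_2$ and, for all $0\le s\le\tau\le S_1$,*
$$
\delta(\tau)\ge0,\qquad \nu_1(\tau)\le K\nu_2(\tau),\qquad \nu_1(\tau)\,\delta(s)\le K\nu_2(s)\,\delta(\tau). \tag{3.1}
$$

*Proof.* Assertion 1 trivially implies assertion 2.

*Assertion 3 implies assertion 1.* By the last inequality in (3.1), $\delta$ stays positive once it is positive. Hence there is $s_0\in[0,S_1]$ such that $\delta=0$ on $[0,s_0)$ and $\delta>0$ on $(s_0,S_1]$.

On $[0,s_0]$ the two processes coincide, so $\nu_1p_1\le K\nu_2p_2$ there. On $(s_0,S_1]$, define
$$
w(s)=\max_{s\le\tau\le S_1}\frac{\nu_1(\tau)}{\delta(\tau)} .
$$
This function is nonincreasing, and $\nu_1\le w\delta\le K\nu_2$. Each nonempty set $\{w>y\}$ is an interval with left endpoint $s_0$, so (2.3) gives $\int_{\{w>y\}}\delta(p_2-p_1)\ge0$. We integrate over $y>0$, which is legitimate because $w\delta$ is bounded, and obtain
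$$
\int_{s_0}^{S_1}\nu_1p_1\le\int_{s_0}^{S_1}w\delta\,p_1\le\int_{s_0}^{S_1}w\delta\,p_2\le K\int_{s_0}^{S_1}\nu_2p_2 .
$$
Adding the two pieces and using $S_1\le S_2$ gives $\mathcal R_1\le K\mathcal R_2$.

*Assertion 2 implies assertion 3.* Extend each $\nu_i$ by zero. The inequality $\int\nu_1p_1\le K\int\nu_2p_2$ passes to all attainable pairs.

Moving objectives that do not depend on $x$ show that any continuous $p_1=p_2\ge0$ is attainable. Hence $S_1\le S_2$, and $\nu_1\le K\nu_2$ on $[0,S_1]$.

Next, let $b$ be a continuous real function, and set
$$
x_i(\tau)=-\int_0^\tau a_ib,\qquad D(\tau)=x_2(\tau)-x_1(\tau)=\int_0^\tau\delta b,
$$
$$
\Phi_\tau(x)=\big(b(\tau)x-\min_i b(\tau)x_i(\tau)\big)_+ .
$$
The slope $b(\tau)$ is a subgradient of $\Phi_\tau$ at both $x_1(\tau)$ and $x_2(\tau)$. By Corollary 2.4, the pair
$$
p_1=(bD)_-,\qquad p_2=(bD)_+
$$
is attainable.

If $\delta<0$ on a subinterval of $[0,S_1]$, a nonnegative bump $b$ supported there gives $p_2=0$ and $\int\nu_1p_1>0$. This is impossible, so $\delta\ge0$.

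Finally, let $0<s<\tau<S_1$ with $\delta(s)>0$, and let $c>0$ satisfy $c\,\delta(\tau)<\delta(s)$. Take for $b$ a narrow bump of mass $1$ at $s$, minus a narrow bump of mass $c$ at $\tau$. Then $D\ge0$ throughout. As the widths tend to zero,
$$
\int\nu_2p_2\to\tfrac12\nu_2(s)\delta(s),\qquad \int\nu_1p_1\to c\,\nu_1(\tau)\Big(\delta(s)-\tfrac c2\delta(\tau)\Big)\ge\tfrac c2\nu_1(\tau)\delta(s).
$$
Thus $c\,\nu_1(\tau)\le K\nu_2(s)$ for every such $c$. This forces $\delta(\tau)>0$, and letting $c\uparrow\delta(s)/\delta(\tau)$ gives the last inequality in (3.1). That inequality is trivial when $\delta(s)=0$, and it extends to the remaining pairs $s\le\tau$ by continuity. ∎

**Corollary 3.2.** *For constant step sizes and uniform weights, $K_\star$ is given by (1.2).*

*Proof.* Here $S_i=h_i^2T_i$ and $\nu_i=1/S_i$, and $\delta=1/h_1-1/h_2$ is constant. ∎

At a fixed budget, halving a constant step size multiplies the risk by at most 4, and 4 cannot be improved. Increasing the step size by any amount can multiply the risk by an arbitrarily large factor.

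Decaying schedules with uniform weights are more sensitive. Suppose that schedule 1 is half of schedule 2. Since $\nu_i=a_i^2/T$ and $\delta\le a_1$, taking $s=0$ and $\tau=S_1$ in (3.1) gives $K_\star\ge2h_0/h_T$. For the family $h_t\propto(t+1)^{-\alpha}$ studied in [15], this lower bound equals $2(T+1)^\alpha$.

### 3.2. The square-root rule is the only monotone tuning

Fix continuous positive functions $\varphi$ and $\omega$ on $[0,1]$, with $\int\omega=1$. A *tuning* $\eta$ assigns to each budget $T$ the scheme
$$
h_t=\eta(T)\,\varphi(t/T),\qquad u_t=\omega(t/T)/T .
$$
The choice $\eta(T)\propto1/\sqrt T$ is usually obtained by balancing the two terms of an upper bound [16]. It has a characterization in which no bound appears.

**Corollary 3.3.** *The following assertions are equivalent:*

- *Whenever $T_1>T_2$, we have $\mathcal R_1\le\mathcal R_2$ on every admissible problem.*
- *$\eta(T)=c/\sqrt T$ for some constant $c>0$, and $\omega/\varphi$ is nonincreasing.*

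*Proof.* We apply Theorem 3.1 with $K=1$. The functions $\nu_i$ are positive probability densities on $[0,S_i]$, so $\nu_1\le\nu_2$ forces $S_1=S_2$. Since $S=\eta(T)^2T\int\varphi^2$, the first assertion requires $\eta(T)=c/\sqrt T$.

With this tuning, $y=t/T$ is an increasing function of $\tau$ that does not depend on $T$, and
$$
\nu_1=\nu_2=\frac{\omega(y)}{c^2\varphi(y)^2},\qquad \delta=\frac{\sqrt{T_1}-\sqrt{T_2}}{c\,\varphi(y)} .
$$
Condition (3.1) then says that $\nu_1/\delta$, which is proportional to $\omega/\varphi$, is nonincreasing. ∎

In particular, under the square-root rule, weights proportional to the step sizes give a monotone learning curve for every shape $\varphi$. Uniform weights do so only if $\varphi$ is nondecreasing.

### 3.3. One run cannot replace a grid search

Suppose that we wish to compete with all constant step sizes in $[h,\rho h]$, where $\rho>1$, each used with budget $T$ and uniform weights. By (1.2), $\lceil\log_2\rho\rceil$ separate runs on a dyadic grid do so within a factor 4. A single schedule that sweeps through the range needs a budget quadratic in $\rho$.

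**Corollary 3.4.** *Consider a schedule of length $T_1$. Assume that, for each of the two step sizes $h$ and $\rho h$, some initial segment of this schedule with some weight has risk at most $K$ times that of the constant step size, on every isotropic problem. Then*
$$
T_1\ge\frac{(\rho-1)^2}{K^2}\,T .
$$

*Proof.* The comparison with $h$ gives $a_1(0)\ge1/h$. In the comparison with $\rho h$, we therefore have $\delta(0)\ge(\rho-1)/(\rho h)$, together with $S_2=\rho^2h^2T$ and $\nu_2=1/S_2$. Integrating (3.1) over $\tau$, with $s=0$, gives
$$
\frac{\delta(0)S_2}{K}\le\int_0^{S_1}\delta\le\int_0^{S_1}a_1\le\sqrt{S_2T_1},
$$
by the Cauchy–Schwarz inequality. Squaring gives the claim. ∎

## 4. Averaging and acceleration do not preserve comparisons

### 4.1. Last and averaged iterates

We now evaluate $f$ at an average $\bar Y^i=\int Y^i\,d\nu_i$, where $\nu_i$ is any probability measure on $[0,S_i]$. This covers Polyak–Ruppert averaging, the weighted averages of [15], and the last iterate.

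**Theorem 4.1.** *The following assertions are equivalent:*

- *There is $K<\infty$ such that $\mathbf Ef(\bar Y^1)-f_\star\le K\big(\mathbf Ef(\bar Y^2)-f_\star\big)$ on every isotropic problem.*
- *$\nu_1=\nu_2$, and $a_1=a_2$ on $[0,\max\operatorname{supp}\nu_1)$.*

*In that case the two outputs have the same law on every admissible problem.*

*Proof.* See Appendix B.1. ∎

**Remark 4.2.** Theorem 2.1 describes whole learning curves. Take distinct budgets $T_i$ and constant step sizes $c/\sqrt{T_i}$, so that all $S_i$ equal $S$. Let $y_1,\dots,y_m\ge0$, and let $\kappa\ge0$ be a bump of mass one supported in $(0,S/2)$.

If $y_i$ is nonincreasing in $T_i$, then $p_i=S\kappa y_i$ is feasible with $G=0$. So the time-averaged losses can approximate any nonincreasing sequence.

The losses of the last iterates can approximate any sequence at all. Let $\alpha=\min_{i\ne j}(a_i-a_j)^2$ and $\beta=\max_{i,j}|a_i-a_j||y_i-y_j|$. Choose a continuous $\chi\ge0$ that vanishes on $[0,S/2]$, with $\chi(S)=1$ and $\beta\int\chi\le\alpha$. Then $p_i=\kappa(\bar a-a_i)+\chi y_i$ is feasible with $\dot G=(\alpha\kappa-\beta\chi)I_m$, and $p_i(S)=y_i$.

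### 4.2. The stochastic accelerated gradient flow

Consider the second-order model of [15, Section 4], with a constant step size and started at rest:
$$
d\dot X_t+\frac3t\dot X_t\,dt+h\nabla f(X_t)\,dt=h\,\sigma\,dB_t. \tag{4.1}
$$
The tuning that keeps the accumulated noise independent of $T$ is now $h=c\,T^{-3/2}$, the exponent selected by the bounds of [15]. It is the analogue of the square-root rule, but it has no monotonicity property.

**Theorem 4.3.** *Let $T_1\ne T_2$, and let $\mathcal R_i$ be the risk of (4.1) with $h=c\,T_i^{-3/2}$ and uniform weights on $[0,T_i]$. Then $\mathcal R_1/\mathcal R_2$ is unbounded over isotropic problems.*

*Proof.* See Appendix B.2. ∎

The cause is inertia. By (2.3), a first-order run with smaller steps can only give back an advantage that it has already gained. A second-order run can be made to lose any amount by a wall that moves faster than it can escape.

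## 5. Conclusion and future work

For the SDE model of SGD, comparisons between schedules on a common convex problem are decided by a small LMI, built from convexity inequalities between the runs at equal dilated times. For two schedules, we obtained the best constant in closed form.

Our statements concern the SDE, and we do not claim them for discrete-time SGD. The extremal problems also have growing dimension, smoothness constant and total noise variance, which is why they do not contradict the usual worst-case bounds. We do not know the value of $K_\star$ in fixed dimension or at a fixed condition number. For accelerated flows, we have only treated the tuning of Theorem 4.3.

## Appendix A. Proofs for Section 2

### A.1. Two lemmas on walls

Fix a convex $C^\infty$ function $U$ with $U=0$ on $[0,\infty)$, $U>0$ on $(-\infty,0)$, and $U'=-1$ on $(-\infty,-1]$. Then $-1\le U'\le0$ and $y_--1\le U(y)\le y_-$. For a real Brownian motion $W$, let $M(\tau,\zeta)=\mathbf E|\zeta+W_\tau|$.

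**Lemma A.1.** *The constants and the functions $M(\cdot,\zeta)$, $\zeta>0$, span a dense subspace of $C([0,S])$.*

*Proof.* Let a finite signed measure $\mu$ annihilate these functions. Then it annihilates $M(\tau,\zeta)-\zeta=2\mathbf E(W_\tau-\zeta)_+$ for all $\zeta>0$. For an integer $k\ge0$,
$$
\int_0^\infty\zeta^{2k}\,\mathbf E(W_\tau-\zeta)_+\,d\zeta=\frac{\mathbf E(W_\tau)_+^{2k+2}}{(2k+1)(2k+2)}
$$
is a positive multiple of $\tau^{k+1}$. By Fubini's theorem, $\mu$ annihilates all polynomials, so $\mu=0$. The Hahn–Banach theorem gives the claim. ∎

**Lemma A.2.** *Let $\zeta>0$ and $N\ge\max(1,2/\underline a)$. Let $a$ be one of the $a_i$, let $b$ be a continuous adapted process with $|b|\le1$, and let*
$$
dZ_\tau=\big(-a(\tau)NU'(NZ_\tau)+b_\tau\big)d\tau+dW_\tau,\qquad Z_0=\zeta .
$$
*There is a constant $C$, depending only on $\zeta,\underline a,\bar a,S$, such that $\mathbf E(NZ_\tau)_-\le C/N$ for all $\tau\in[0,S]$. If $b=0$, then also*
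$$
|\mathbf EZ_\tau-M(\tau,\zeta)|\le C/N,\qquad \mathbf EZ_\tau^2\le\zeta^2+S .
$$

*Proof.* The diffusion $d\xi=(-\underline aNU'(N\xi)-1)\,d\tau+dW$ has the finite invariant measure $\pi(dz)=e^{-2\underline aU(Nz)-2z}dz$. Start it, independently of everything else, from $\pi$ conditioned on $(-\infty,\zeta]$.

The difference $\xi-Z$ is differentiable, with nonpositive derivative whenever $\xi>Z$. Hence $\xi\le Z$. By invariance, the law of $\xi_\tau$ is at most $\pi/\pi((-\infty,\zeta])$. Therefore
$$
\mathbf E(NZ_\tau)_-\le\frac{\int(Nz)_-\,\pi(dz)}{\int_0^\zeta e^{-2z}dz}\le\frac1N\cdot\frac{\int_0^\infty y\,e^{2\underline a-\underline ay}\,dy}{\int_0^\zeta e^{-2z}dz}.
$$

Now let $b=0$. The function $M$ solves the heat equation, and $|\partial_\zeta M(t,z)|\le|z|/\sqrt t$. Apply Itô's formula to $M(\tau-s,Z_s)$ for $s<\tau$, and let $s\uparrow\tau$. This gives
$$
\big|\mathbf E|Z_\tau|-M(\tau,\zeta)\big|\le\bar a\int_0^\tau\frac{\mathbf E(NZ_s)_-}{\sqrt{\tau-s}}\,ds=O(1/N).
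$$
Moreover, $\mathbf E|Z_\tau|-\mathbf EZ_\tau=2\mathbf E(Z_\tau)_-=O(1/N^2)$. The bound on the second moment follows from Itô's formula and $zU'(Nz)\ge0$. ∎

### A.2. Proof for Theorem 2.3

*The problem.* Fix $\eta>0$. By Lemma A.1, there are $c_0,\dots,c_J\in\mathbf R^r$ and $\zeta_1,\dots,\zeta_J>0$ such that
$$
\sup_\tau\Big\|\theta(\tau)-c_0-\sum_{j=1}^Jc_jM(\tau,\zeta_j)\Big\|\le\eta .
$$
Adding pairs of opposite vectors with a common $\zeta_j$ leaves the sum unchanged. We may thus assume that the nonnegative combinations of $c_1,\dots,c_J$ cover $\mathbf R^r$.

For a large integer $N$, set $\varsigma=N^{-1/4}$. For $x\in\mathbf R^q$ and $z\in\mathbf R^{J\times N}$, define
$$
\Theta(z)=c_0+\frac1N\sum_{j,k}z_{jk}\,c_j,\qquad f(x,z)=\Psi\big(x,\Theta(z/\varsigma)\big)+\varsigma^2\sum_{j,k}U(Nz_{jk}/\varsigma).
$$
The function $f$ is nonnegative, convex and $C^\infty$, with bounded Hessian. Since $\Theta$ maps the nonnegative orthant onto $\mathbf R^r$, it attains the value $0$. We take $\sigma=\varsigma I$, and start from $x=0$ and $z_{jk}=\varsigma\zeta_j$.

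Fix $i$, and write $Y^i=(\Xi,\varsigma Z)$. Below, the $O(\cdot)$ terms are uniform in $\tau$ as $N\to\infty$ with $\eta$ fixed.

*The auxiliary coordinates.* Each $Z_{jk}$ solves the equation of Lemma A.2, with
$$
b=-a_iN^{-1/2}\big\langle c_j,\nabla_\theta\Psi(\Xi,\Theta(Z))\big\rangle=O(N^{-1/2}).
$$
Let $Z^0_{jk}$ solve the same equation with $b=0$ and the same Brownian motion. Since $U'$ is nondecreasing, $|Z_{jk}-Z^0_{jk}|\le\int|b|=O(N^{-1/2})$. The processes $Z_{jk}^0$ are independent, and Lemma A.2 controls their means and variances. Hence
$$
\mathbf E\|\Theta(Z_\tau)-\theta(\tau)\|\le\eta+O(N^{-1/2}).
$$

*The main coordinates.* We have $d\Xi=-a_i\nabla_x\Psi(\Xi,\Theta(Z))\,d\tau+\varsigma\,dW$. Since $\nabla\Psi$ is Lipschitz, Grönwall's lemma gives
$$
\mathbf E\|\Xi_\tau-x_i(\tau)\|\le C_0\eta+O(N^{-1/4}),
$$
where $C_0$ depends only on $\Psi$, $\bar a$ and $S$.

*The loss.* The map $\Theta$ is affine and $\Psi$ is Lipschitz. So the first term of $f(\int Y^id\nu)$ differs from $\Psi(\int x_i\,d\nu,\int\theta\,d\nu)$ by at most $C_1\eta+O(N^{-1/4})$ in expectation, with $C_1$ independent of $\eta$. By Jensen's inequality and Lemma A.2, the second term has expectation at most
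$$
\varsigma^2\cdot JN\cdot O(1/N)=O(N^{-1/2}).
$$
Both bounds are uniform in $\nu$. It remains to choose $\eta$ small, and then $N$ large. ∎

### A.3. Proof for Corollary 2.4

Let $\Gamma$ be a Lipschitz constant of $\Phi$ in $x$, and let $R=\Gamma\bar aS$. Choose a finite $\eta$-net $v_1,\dots,v_r$ inside the ball of radius $\Gamma$, and define
$$
\theta_k(\tau)=\min_{\|y\|\le R}\big(\Phi_\tau(y)-\langle v_k,y\rangle\big),\qquad \Psi_0(x,\theta)=\max_k\big(\langle v_k,x\rangle+\theta_k\big)_+ .
$$
The path $\theta$ is continuous. For $\|x\|\le R$, we have
$$
\Phi_\tau(x)-2R\eta\le\Psi_0(x,\theta(\tau))\le\Phi_\tau(x).
$$
The lower bound is obtained by picking $v_k$ within $\eta$ of a subgradient of $\Phi_\tau$ at $x$.

Convolving $\Psi_0$ with a smooth probability density of small support gives a regular function $\Psi$, with $\|\nabla_x\Psi\|\le\Gamma$ and $|\Psi-\Psi_0|\le\eta$. Thus $\Psi(\cdot,\theta(\tau))$ is within $\eta'=(2R+1)\eta$ of $\Phi_\tau$ on the ball of radius $R$.

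Let $\tilde x_i$ be the paths associated with $\Psi$ in Theorem 2.3. Both $x_i$ and $\tilde x_i$ stay in this ball. By convexity,
$$
\frac12\frac d{d\tau}\|x_i-\tilde x_i\|^2\le a_i\big[\Phi_\tau(\tilde x_i)-\Phi_\tau(x_i)+\Psi(x_i,\theta)-\Psi(\tilde x_i,\theta)\big]\le2\bar a\eta' .
$$
So $\Psi(\tilde x_i,\theta)\to\Phi_\tau(x_i)$ uniformly as $\eta\to0$. We conclude by applying Theorem 2.3 with Dirac masses. ∎

### A.4. Proof for the converse in Theorem 2.1

For $m=1$, take $\Phi_\tau\equiv p_1(\tau)$ in Corollary 2.4. Let $m\ge2$.

Suppose that continuous triplets $(x_i,g_i,p_i)$ satisfy
$$
x_i(0)=0,\qquad\dot x_i=-a_ig_i,\qquad p_i\ge0,\qquad p_j\ge p_i+\langle g_i,x_j-x_i\rangle. \tag{A.1}
$$
As in convex interpolation [19], the moving objective $\Phi_\tau(x)=\max_i(p_i+\langle g_i,x-x_i\rangle)_+$ has value $p_i$ and subgradient $g_i$ at $x_i$. By Corollary 2.4, the tuple $(p_i)$ is then attainable. It therefore suffices to construct such triplets for curves arbitrarily close to a given feasible tuple.

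*Step 1: freeing an initial interval.* Let $\eta$ be so small that the $a_i$ remain distinct on $[0,2\eta]$. Let $\chi$ be smooth, equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,S]$, with $0\le\dot\chi\le2/\eta$. Set
$$
\kappa=\max_{i\ne j}\ \max_{[0,2\eta]}\frac{\Delta_{ij}(G)}{(a_i-a_j)^2},\qquad \tilde G=\chi G,\qquad \tilde p_i=(1-\chi)p_1(0)+\chi p_i+\kappa\dot\chi\,(\bar a-a_i).
$$
The new tuple is feasible, because
$$
\Delta_{ij}(\dot{\tilde G})\le\chi(a_i-a_j)(p_j-p_i)+\kappa\dot\chi(a_i-a_j)^2=(a_i-a_j)(\tilde p_j-\tilde p_i).
$$
Since the $p_i$ agree at $0$, integrating (2.2) shows that $\kappa=o(\eta)$. Hence $\tilde p_i\to p_i$ uniformly as $\eta\to0$. We may thus assume that $G=0$ and $p_i\equiv p_1(0)$ on $[0,\eta]$.

*Step 2: separating the runs.* On $[0,\eta]$, let the triplets be the positions, gradients and values of the flows, with speeds $a_i$, of the convex function
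$$
x\in\mathbf R^{m-1}\ \longmapsto\ p_1(0)+\frac{\eta-\tau}2\sum_{k=1}^{m-1}k\,(x^{(k)}-\lambda)^2,
$$
where $\lambda>0$ is small. They satisfy (A.1), and the values are within $O(\lambda^2)$ of $p_1(0)$. At time $\eta$, the gradients vanish, the values equal $p_1(0)$, and
$$
x_i^{(k)}(\eta)=\lambda\big(1-e^{-kA_i}\big),\qquad A_i=\int_0^\eta(\eta-\tau)\,a_i(\tau)\,d\tau .
$$
The $A_i$ are distinct. By the Vandermonde determinant, the points $x_i(\eta)$ are affinely independent.

*Step 3: following the LMI.* On $[\eta,S]$, introduce the symmetric slacks
$$
e_{ij}=\frac{(a_i-a_j)(p_j-p_i)-\Delta_{ij}(\dot G)}{a_i+a_j}\ge0 .
$$
As long as the points are affinely independent, the equations
$$
\langle g_i,x_j-x_i\rangle=p_j-p_i-e_{ij},\qquad j\ne i,
$$
determine $g_i$, continuously in $\tau$ and smoothly in the points. They give $g_i(\eta)=0$, in agreement with Step 2. Solve $\dot x_i=-a_ig_i$ from time $\eta$. Then (A.1) holds, and
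$$
\frac12\frac d{d\tau}\|x_i-x_j\|^2=(a_i-a_j)(p_j-p_i)-(a_i+a_j)e_{ij}=\Delta_{ij}(\dot G).
$$
If $\sum_iv_i=0$, then $\|\sum_iv_ix_i\|^2=-\frac12\sum_{i,j}v_iv_j\|x_i-x_j\|^2$. It follows that
$$
\Big\|\sum_iv_ix_i(\tau)\Big\|^2=\Big\|\sum_iv_ix_i(\eta)\Big\|^2+v^\top G(\tau)v .
$$
Since $G\succcurlyeq0$, the simplex stays uniformly nondegenerate. The $g_i$ therefore stay bounded, and the solution extends to $[\eta,S]$. The resulting curves are attainable, and they converge uniformly to $(p_i)$ as $\lambda\to0$. ∎

## Appendix B. Proofs for Section 4

Let $\psi(y)=U(-y)$. This function vanishes for $y\le0$, is positive for $y>0$, and has slope $1$ for $y\ge1$.

### B.1. Proof for Theorem 4.1

Under the second assertion, $\bar Y^1=\bar Y^2$ when the two runs share their Brownian motion, so the first assertion holds.

Assume that the second assertion fails. By Theorem 2.3, it suffices to find a regular $\Psi$ and a path $\theta$ such that $\Psi(\int x_i\,d\nu_i,\int\theta\,d\nu_i)$ is positive for $i=1$ and zero for $i=2$.

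If $\nu_1\ne\nu_2$, choose a continuous $\theta$ with $\int\theta\,d\nu_1=1$ and $\int\theta\,d\nu_2=0$, and take $\Psi(x,\theta)=\psi(\theta)$.

Otherwise, let $\nu=\nu_1=\nu_2$, and let a bar denote the average under $\nu$. There is a compact interval $I\subset[0,\max\operatorname{supp}\nu)$ of positive length on which $\delta$ does not vanish. With $R=\bar aS$, take
$$
\Psi_0(x,\theta)=\psi(x+\theta),\qquad\theta(\tau)=R+1-\Lambda\operatorname{dist}(\tau,I).
$$
The associated paths satisfy $|x_i|\le R$. The slope $\psi'(x_i+\theta)$ thus equals $1$ on $I$, and it vanishes at distance more than $(2R+1)/\Lambda$ from $I$. As $\Lambda\to\infty$,
$$
\bar x_2-\bar x_1\to\int_I\delta(s)\,\nu((s,S])\,ds\ne0,\qquad\bar\theta\to-\infty .
$$
Fix $\Lambda$ such that $\bar x_1\ne\bar x_2$ and $\bar\theta<-2R$. Let $A$ be an affine function that is positive at $\bar x_1$ and negative at $\bar x_2$, and set
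$$
\Psi(x,\theta)=\Psi_0(x,\theta)+\lambda\psi(A(x)).
$$
The paths depend continuously on $\lambda$, so $A$ keeps its signs at the two averages for small $\lambda\in(0,1]$. Moreover $|x_i|\le2R$, so $\Psi_0$ vanishes at both averages. Hence $\Psi(\bar x_1,\bar\theta)>0=\Psi(\bar x_2,\bar\theta)$. ∎

### B.2. Proof for Theorem 4.3

Absorb $c$ into $f$ and $\sigma$. For $\tau\in[0,1]$, the process $Y^i_\tau=X_{T_i\tau}$ solves the integral form of (4.1),
$$
Y_\tau^i=x_0+\int_0^\tau k(\tau,s)\big(-a_i\nabla f(Y_s^i)\,ds+\sigma\,dW_s\big),\qquad k(\tau,s)=\frac s2\Big(1-\frac{s^2}{\tau^2}\Big),
$$
with $a_i=\sqrt{T_i}$. The kernel satisfies $0\le k(\tau,s)\le\tau-s$, $\int_0^\tau k\,ds=\tau^2/8$ and $\int_0^\tau k^2\,ds=2\tau^3/105$.

*Reduction to a deterministic problem.* Let $\Psi:\mathbf R^2\to\mathbf R$ be regular and nondecreasing in $\theta$, with $\min_x\Psi(x,1)=0$. For $z\in\mathbf R^N$ and $\varsigma=N^{-1/4}$, define
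$$
\Theta(z)=\sqrt{1+\|z\|^2/N},\qquad f(x,z)=\Psi(x,\Theta(z/\varsigma)).
$$
With $\sigma=\varsigma I$ and $x_0=0$, this is an isotropic problem with $f_\star=0$.

Write $Y^i=(\Xi,\varsigma Z)$. The function $\Theta$ is $N^{-1/2}$-Lipschitz. The force acting on $Z$ therefore has norm $O(1)$, and it changes $\Theta(Z)$ by $O(N^{-1/2})$. The remaining part of $Z_\tau$ has independent centered Gaussian entries of variance $2\tau^3/105$. Hence, in $L^1$ and uniformly in $\tau$,
$$
\Theta(Z_\tau)\to\theta(\tau)=\sqrt{1+2\tau^3/105}.
$$
By Grönwall's lemma, $\mathcal R_i\to\int_0^1\Psi(x_i,\theta)\,d\tau$ as $N\to\infty$, where
$$
x_i(\tau)=-a_i\int_0^\tau k(\tau,s)\,\partial_x\Psi(x_i(s),\theta(s))\,ds .
$$

*Choice of $\Psi$.* For the function $\psi(x+\bar a+1)$ alone, the paths are $x_i^0(\tau)=-a_i\tau^2/8$. Let $A$ be the affine function with $A(x_1^0(1))=1$ and $A(x_2^0(1))=0$. For large $\Lambda$, take
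$$
\Psi(x,\theta)=\psi(x+\bar a+1)+\Lambda^{3/2}\,\psi\big(A(x)+\Lambda(\theta-\theta(1))\big).
$$
This function meets the requirements above, since $\theta(1)>1$.

The difference $\theta(1)-\theta(\tau)$ lies between two positive multiples of $1-\tau$. For large $\Lambda$, the second term of $\Psi$ therefore vanishes along $x_2^0$, together with its gradient. So $x_2=x_2^0$, and the limit of $\mathcal R_2$ does not depend on $\Lambda$.

For the same reason, $x_1=x_1^0$ until a time $1-O(1/\Lambda)$. Afterwards the force is $O(\Lambda^{3/2})$, and $k(\tau,s)\le\tau-s$ gives $|x_1-x_1^0|=O(\Lambda^{-1/2})$. The argument of the second term is thus at least $1/2$ on a final interval of length $c'/\Lambda$, with $c'>0$ independent of $\Lambda$. The limit of $\mathcal R_1$ is then at least $c'\psi(1/2)\sqrt\Lambda$, which tends to infinity with $\Lambda$. ∎
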